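\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tO}{\widetilde O}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of Bootstrap Validity for\\ High Probability Risk Control in Online Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bootstrap validity theorem of Guo, Prinster, Saria and Liu. In that theorem, the risks of candidate policies are estimated from adaptively collected data with Sinkhorn weights, and a Gaussian multiplier bootstrap gives asymptotically exact simultaneous upper bounds. Every weight depends on the whole history, which creates two problems for a proof: 1) linearizing the risk estimator and 2) identifying the bootstrap covariance. We handle both by writing all rows of the Sinkhorn matrix as reweightings of one random probability measure. Double stochasticity gives an exact identity for the error of this measure, and taking expectations reduces the linearization to a scalar inequality, $D\le 3t^{-1/2}+D/2$. This removes the uniform fourth-moment bounds, the power series and the two intermediate estimators of the original proof. The assumptions and conclusions are unchanged.
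\end{abstract}

\section{Introduction}

An agent that learns online must judge the safety of its next policy from data gathered by its earlier policies. Those policies were themselves fitted to earlier data, so the observations are neither independent nor identically distributed.

\citet{guo2026} propose a method for this problem. They weight past losses by one row of a doubly stochastic matrix, add a bootstrap margin, and deploy a candidate only if the result is below a risk tolerance. Their main theorem, \emph{Bootstrap validity in high probability risk control} \citep[Section~4]{guo2026}, says that the margin is asymptotically exact. We give a shorter and more elementary proof of it. There are two things to establish: (1) a Gaussian limit for the \emph{estimation error} and (2) the same limit for the \emph{bootstrap}.

The first is the main difficulty. The weight of an early observation depends on later observations, so the weighted errors do not form a martingale. The original proof deals with this by controlling a parametrized family of martingales uniformly and then substituting data-dependent parameters. We sum a \emph{fixed} test function against the whole matrix instead. By columns, the sum is an unweighted sample sum, to which martingale theory applies directly. By rows, it is an explicit expression in a single probability measure. Equating the two gives the linearization (Lemma~\ref{lem:linear}). The only probabilistic input to this step is the orthogonality of martingale differences.

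The second follows from the same representation. The atoms of the measure have nearly equal mass (Lemma~\ref{lem:measure}), so the bootstrap covariance is asymptotically an ordinary sample average.

\section{Preliminaries and Related Work}

\subsection{Online Policy Learning and Risk Control}

Round $i$ produces a record $O_i=(X_i,A_i,L_i)$. It consists of a context in $\mathcal X\subseteq\mathbb R^d$, an action in a finite set $\mathcal A$, and a loss in $[0,B]$. The history through round $i$ is $\mathcal F_i$, and $A_i$ is drawn from an $\mathcal F_{i-1}$-measurable logging policy $b_i(\cdot\mid X_i)$. We regard policies as functions of a record, so that $b_i(O_k)=b_i(A_k\mid X_k)$.

The set $\Lambda=\{\lambda_1,\dots,\lambda_K\}$ indexes fixed candidate policies $q_1,\dots,q_K$. As in \citep[Appendix~F]{guo2026}, the risk of $\lambda_j$ is $\ell_j=\E_{q_j}[L]$, the expected loss of $q_j$ on a fresh context. After $t$ rounds, the aim is to choose a policy whose risk exceeds a tolerance $\alpha$ with probability at most $\delta$.

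\subsection{Sinkhorn Weights, Biased Sampling and the Bootstrap}

\textbf{Biased Sampling.}
The measure we use solves the equations of Vardi's estimator for biased sampling \citep{vardi1985}, with one observation from each sampling distribution. \citet{gill1988} developed the large-sample theory of that estimator for a fixed number of independent samples. Here the sampling distributions are random and grow in number, and we do not use their results. A related equivalence between matrix scaling and maximum likelihood, for choice models, is studied by \citet{qu2023}. For adaptive sampling from finitely many loggers, \citet{biswas2026} prove asymptotic normality of a different estimator, which divides by the average logging policy.

\textbf{Random Measures and Prepivoting.}
We measure the error of a random measure by a supremum over bounded test functions placed \emph{outside} the expectation. This device is standard in particle filtering and importance sampling \citep{crisan2002,agapiou2017}. Our passage from bootstrap consistency to coverage uses the probability integral transform, as in Beran's prepivoting \citep{beran1987}.

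\textbf{The Original Proof.}
The closest work, and the only earlier proof we know, is \citep[Appendix~F]{guo2026}. Its linearization has four parts. It first proves fourth-moment bounds, uniform over a cube of parameters $z$, for a family of martingales and their $z$-derivatives, using power series. It then bounds the Sinkhorn scaling factors and passes to a ratio estimator with an effective logging policy. Next it compares that policy with the average logging policy through a matrix fixed-point relation. Finally it expands the resulting second ratio estimator. Two more lemmas treat the conditional covariance and the bootstrap scores.

\textbf{Simplifying the Original Proof.}
One identity, Eq.~\eqref{eq:identity}, replaces these four parts. We retain the outer plan of \citet{guo2026}: linearize, apply the martingale central limit theorem, match covariances, and take maxima. They also read the weights off the column constraints, and they also absorb a small multiple of an error into the left side of an inequality. The difference is that we apply the absorption to the error of the measure itself, so that no martingale is ever evaluated at a data-dependent function.

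\section{Method}
\label{sec:method}

This section recalls the procedure of \citet{guo2026}. Throughout, $n=t+1$.

\subsection{Evaluation of Candidate Policy Risks}

Fix a candidate $\lambda_j$. Put $\tO_k=O_k$ for $k\le t$, and let $\tO_n$ be a test point with loss $B$. Its context and action may be random and may depend on $j$; their distribution plays no role. Write $\widetilde L_k$ for the loss of $\tO_k$. The $n\times n$ policy matrix is
\[
J_{ik}=b_i(\tO_k)\quad(i\le t),\qquad J_{nk}=q_j(\tO_k).
\]
By Sinkhorn's theorem \citep{sinkhorn1964}, a square matrix $J$ with positive entries has a unique doubly stochastic scaling $Q_{ik}=u_iJ_{ik}v_k$ with $u_i,v_k>0$. It is the limit of alternating row and column normalizations, and hence is measurable in $J$. The weights and the risk estimate are
\[
p_k(\lambda_j)=Q_{nk},\qquad
\widehat\ell_j=\sum_{k=1}^n p_k(\lambda_j)\widetilde L_k .
\]

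\subsection{Bootstrap Policy Control}

Let $\mathcal D_t$ consist of the history and the test points. Take i.i.d.\ $N(0,1)$ multipliers $\zeta_1,\dots,\zeta_n$, independent of $\mathcal D_t$ and common to all candidates. Define
\[
\widehat\phi_k(\lambda_j)=p_k(\lambda_j)(\widetilde L_k-\widehat\ell_j),\qquad
T_{t+1}=\max_{j\le K}(\ell_j-\widehat\ell_j),\qquad
T^*_{t+1}=\max_{j\le K}\sum_{k=1}^n\zeta_k\widehat\phi_k(\lambda_j).
\]
The bootstrap margin and the feasible set are
\[
q^*_{1-\delta}=\inf\{u:\PP(T^*_{t+1}\le u\mid\mathcal D_t)\ge1-\delta\},\qquad
\widehat\Lambda_{\rm feas}=\{\lambda_j:\widehat\ell_j+q^*_{1-\delta}\le\alpha\}.
\]

\section{Theoretical Analysis}

Theorem~\ref{thm:main} and Corollary~\ref{cor:risk} are due to \citet{guo2026}. Their hypotheses are listed as Assumption~\ref{ass:main} in Appendix~\ref{app:proof}.

\begin{theorem}[Bootstrap validity]
\label{thm:main}
Let Assumption~\ref{ass:main} hold and fix $\delta\in(0,1)$. As $t\to\infty$,
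\begin{equation}
\label{eq:consistency}
\sup_{u\in\mathbb R}\bigl|\PP(T_{t+1}\le u)-\PP(T^*_{t+1}\le u\mid\mathcal D_t)\bigr|\pto0,
\end{equation}
and
\begin{equation}
\label{eq:coverage}
\PP\bigl(\ell_j\le\widehat\ell_j+q^*_{1-\delta}\text{ for all }j\le K\bigr)\longrightarrow1-\delta .
\end{equation}
\end{theorem}

\begin{remark}
The main hypothesis is that $b_i=b\,(1+\theta_i\T f)$ for a reference policy $b$ and bounded features $f$, with predictable coefficients $\theta_i$ that become small on average. They may do so arbitrarily slowly. The limiting covariance of the $K$ estimates may be singular.
\end{remark}

\noindent\textbf{Proof Sketch:}
Each row of $Q$ is a reweighting of one probability measure $\mu$, which estimates the law $P$ of a record under $b$. For a fixed bounded $h$, double stochasticity expresses $(\mu-P)h$ as a martingale average, plus a test-point term of order $1/t$, plus small multiples of $(\mu-P)(fh)$ and $(\mu-P)f$. The last two are errors of the same kind as the first. The largest expected error $D$ over $\|h\|_\infty\le1$ therefore satisfies $D\le3t^{-1/2}+D/2$ for large $t$. It follows that only the martingale average matters at the scale $t^{-1/2}$. Since $\mu$ has nearly equal atoms, the bootstrap has the same limiting covariance. Appendix~\ref{app:proof} contains the full argument.

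\begin{corollary}[Asymptotic high probability risk control]
\label{cor:risk}
Under Assumption~\ref{ass:main},
\[
\liminf_{t\to\infty}\PP\bigl(\ell_j\le\alpha\text{ for all }\lambda_j\in\widehat\Lambda_{\rm feas}\bigr)\ge1-\delta .
\]
If the deployed policy is either a member of $\widehat\Lambda_{\rm feas}$ or a fallback with risk at most $\alpha$, then the probability that its risk exceeds $\alpha$ has limit superior at most $\delta$.
\end{corollary}

\section{Conclusion}

We proved bootstrap validity for the Sinkhorn risk estimator under its original assumptions. The linearization, which takes up most of the original argument, follows from summing a test function over the Sinkhorn matrix in two ways and solving one scalar inequality. The remaining steps use only classical limit theorems.

\appendix

\section{Proof of Asymptotic High Probability Risk Control}
\label{app:proof}

The following are the conditions of \citep[Appendix~F]{guo2026}. For a measure $\mu$, we write $\mu h=\int h\,d\mu$, coordinatewise if $h$ is a vector.

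\begin{assumption}
\label{ass:main}
The following hold, almost surely where the quantities are random.
\begin{enumerate}
\item \textbf{Stable environment.}
Given $\mathcal F_{i-1}$, the context $X_i$ has a fixed law $\nu$, the action is drawn from $b_i(\cdot\mid X_i)$, and $L_i\in[0,B]$ has a fixed conditional law given $(X_i,A_i)$.

\item \textbf{Affine logging policies.}
For a fixed policy $b$, a fixed bounded map $f:\mathcal X\times\mathcal A\to\mathbb R^r$, and $\mathcal F_{i-1}$-measurable vectors $\theta_i$,
\[
b_i(a\mid x)=b(a\mid x)\{1+\theta_i\T f(x,a)\},\qquad
\sum_{a}b(a\mid x)f(x,a)=0 .
\]

\item \textbf{Stabilization.}
We have $\|\theta_i\|\le a_i$ for a bounded deterministic sequence with $\Delta_t:=t^{-1}\sum_{i\le t}a_i^2\to0$.

\item \textbf{Positivity.}
The candidates $q_1,\dots,q_K$ are fixed, and $b$, $b_i$ and $q_j$ are everywhere at least some fixed $\varepsilon>0$.

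\item \textbf{Nondegeneracy.}
Let $P$ be the law of a record when actions are drawn from $b$. Put $w_j=q_j/b$ and $g_j=w_j\,(L-\ell_j)$. Then $P(g_j^2)>0$ for every $j$.
\end{enumerate}
\end{assumption}

Put $\rho_i=b_i/b=1+\theta_i\T f$. The assumption gives
\[
\rho_i\ge\varepsilon,\qquad \varepsilon\le w_j\le\varepsilon^{-1},\qquad
Pf=0,\qquad Pw_j=1,\qquad Pg_j=0 .
\]
Define
\[
\kappa=\sum_{s=1}^r\|f_s\|_\infty,\qquad
\eta_t=\frac\kappa t\sum_{i=1}^ta_i .
\]
Then $|\theta_i\T f|\le\kappa a_i$, and $\eta_t\le\kappa\sqrt{\Delta_t}\to0$ by Cauchy--Schwarz.

A \emph{test function} is a deterministic bounded measurable real function on $\mathcal X\times\mathcal A\times[0,B]$. For a test function $h$, set
\begin{equation}
\label{eq:Pi}
P_ih:=\E[h(O_i)\mid\mathcal F_{i-1}]=Ph+\theta_i\T P(fh),\qquad
M_th:=\frac1t\sum_{i=1}^t\{h(O_i)-P_ih\}.
\end{equation}
The summands of $M_th$ are orthogonal and have variance at most $\|h\|_\infty^2$. This fact and the formula for $P_ih$ give
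\begin{equation}
\label{eq:basic}
\E|M_th|\le\frac{\|h\|_\infty}{\sqrt t},\qquad
\frac1t\sum_{i=1}^t|P_ih-Ph|\le\eta_t\|h\|_\infty .
\end{equation}

In the two lemmas below we fix one candidate and omit its index $j$. Lemma~\ref{lem:measure} constructs the measure behind the Sinkhorn matrix, and Lemma~\ref{lem:linear} linearizes it.

\begin{lemma}[One measure generates all rows]
\label{lem:measure}
There is a random probability measure $\mu=\sum_{k=1}^nm_k\delta_{\tO_k}$ such that
\begin{equation}
\label{eq:rows}
Q_{ik}=\frac{m_k\rho_i(\tO_k)}{\mu\rho_i}\quad(i\le t),\qquad
p_k=\frac{m_kw(\tO_k)}{\mu w}.
\end{equation}
Its atoms satisfy
\begin{equation}
\label{eq:atoms}
\max_{k\le n}\Bigl|\frac1{tm_k}-1\Bigr|\le\frac{2\eta_t}\varepsilon+\frac1{t\varepsilon^2}\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $m_k$ proportional to $v_kb(\tO_k)$, with total mass one. As a function of $k$, the entry $Q_{ik}=u_iJ_{ik}v_k$ is proportional to $m_k\rho_i(\tO_k)$ for $i\le t$, and to $m_kw(\tO_k)$ for $i=n$. Each row sums to one, which gives \eqref{eq:rows}. Column $k$ also sums to one, so
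\[
\frac1{tm_k}-1
=\frac1t\sum_{i=1}^t\frac{\rho_i(\tO_k)-\mu\rho_i}{\mu\rho_i}
+\frac{w(\tO_k)}{t\,\mu w}.
\]
Now use $|\rho_i(\tO_k)-\mu\rho_i|\le2\kappa a_i$, $\mu\rho_i\ge\varepsilon$ and $w/\mu w\le\varepsilon^{-2}$.
\end{proof}

\begin{lemma}[First-order expansion of the measure]
\label{lem:linear}
Let $\xi=\mu-P$. If $\eta_t\le1/4$, then every test function with $\|h\|_\infty\le1$ satisfies
\[
\E|\xi h|\le\frac6{\sqrt t},\qquad
\E|\xi h-M_th|\le\frac2t+\frac{12\eta_t}{\sqrt t}.
\]
In particular, $\mu h=Ph+M_th+o_p(t^{-1/2})$ for every fixed test function $h$.
\end{lemma}

\begin{proof}
\textbf{Step 1: sum the matrix in two ways.}
Let $\|h\|_\infty\le1$ and write $Q_ih=\sum_kQ_{ik}h(\tO_k)$, so that $|Q_ih|\le1$. For $i\le t$, Eq.~\eqref{eq:rows} says
\[
(1+\theta_i\T\mu f)\,Q_ih=\mu h+\theta_i\T\mu(fh).
\]
Subtract the formula for $P_ih$ in \eqref{eq:Pi}. Since $\mu f=\xi f$, we obtain
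\[
Q_ih-P_ih=\xi h+\theta_i\T\{\xi(fh)-(Q_ih)\,\xi f\}.
\]
The columns of $Q$ sum to one, so $\sum_{i=1}^nQ_ih=\sum_{k=1}^nh(\tO_k)$. Averaging the last display over $i\le t$ therefore gives
\begin{equation}
\label{eq:identity}
\xi h-M_th
=\frac{h(\tO_n)-Q_nh}{t}
-\frac1t\sum_{i=1}^t\theta_i\T\{\xi(fh)-(Q_ih)\,\xi f\}.
\end{equation}

\smallskip\noindent\textbf{Step 2: bound the error in terms of itself.}
Each coordinate of $\theta_i$ is at most $a_i$ in absolute value. Thus \eqref{eq:identity} implies, almost surely,
\[
|\xi h-M_th|\le\frac2t+\Bigl(\frac1t\sum_{i=1}^ta_i\Bigr)\sum_{s=1}^r\bigl\{|\xi(f_sh)|+|\xi f_s|\bigr\}.
\]
Let $D=\sup_{\|h\|_\infty\le1}\E|\xi h|$, where the supremum is over test functions. Both $\mu$ and $P$ are probability measures, so $D\le2$. The functions $f_sh$ and $f_s$ are again test functions, of norm at most $\|f_s\|_\infty$. Taking expectations gives
\begin{equation}
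\label{eq:self}
\E|\xi h-M_th|\le\frac2t+2\eta_tD .
\end{equation}
Add the bound on $\E|M_th|$ from \eqref{eq:basic} and take the supremum over $h$:
\[
D\le\frac1{\sqrt t}+\frac2t+2\eta_tD\le\frac3{\sqrt t}+\frac D2 .
\]
Hence $D\le6/\sqrt t$. Substituting into \eqref{eq:self} proves the second bound. The last assertion follows from $\eta_t\to0$ and Markov's inequality.
\end{proof}

\begin{remark}
The quantities $\theta_i$, $Q_ih$ and $\xi$ depend on the same data. This causes no difficulty, because the first two are replaced by deterministic bounds before any expectation is taken. The supremum in $D$ lies outside the expectation, so no uniform law of large numbers is involved.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Besides Slutsky's lemma, the continuous mapping theorem and the Cram\'er--Wold device, we use two classical results.
\begin{itemize}
\item \emph{Martingale central limit theorem} \citep[Corollary~3.1]{hall1980}. If $Y_i$ are uniformly bounded martingale differences and $t^{-1}\sum_{i\le t}\E[Y_i^2\mid\mathcal F_{i-1}]\pto\sigma^2$ for a constant $\sigma^2\ge0$, then $t^{-1/2}\sum_{i\le t}Y_i\Rightarrow N(0,\sigma^2)$.
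\item \emph{P\'olya's theorem} \citep[Lemma~2.11]{vdv1998}. If distribution functions converge weakly to a continuous distribution function, then they converge uniformly.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu_j$ be the measure for candidate $j$, with atoms of mass $m_{j,k}$. Write $g$, $\ell$, $\widehat\ell$ and $\widehat\phi_k$ for the vectors indexed by the $K$ candidates, and put $V=P(gg\T)$.

\smallskip\noindent\textbf{Step 1: the limit of the estimation error.}
By \eqref{eq:rows}, Lemma~\ref{lem:linear} and \eqref{eq:basic},
\[
\widehat\ell_j-\ell_j=\frac{\mu_jg_j}{\mu_jw_j}
=\frac{M_tg_j+o_p(t^{-1/2})}{1+o_p(1)}
=M_tg_j+o_p(t^{-1/2}).
\]
Fix $c\in\mathbb R^K$ and let $h=c\T g$, so that $Ph=0$. Applying the second bound in \eqref{eq:basic} to $h^2$ and to $h$ gives
\[
\Bigl|\frac1t\sum_{i=1}^t\{P_i(h^2)-(P_ih)^2\}-c\T Vc\Bigr|\le2\eta_t\|h\|_\infty^2\longrightarrow0 .
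\]
The martingale central limit theorem yields $\sqrt t\,M_th\Rightarrow N(0,c\T Vc)$. By the Cram\'er--Wold device and the symmetry of the Gaussian law,
\begin{equation}
\label{eq:clt}
\sqrt t\,(\ell-\widehat\ell)\Rightarrow N(0,V).
\end{equation}

\smallskip\noindent\textbf{Step 2: the bootstrap covariance.}
Given $\mathcal D_t$, the vector $\sqrt t\sum_k\zeta_k\widehat\phi_k$ has law $N(0,\widehat V)$, where $\widehat V=t\sum_{k\le n}\widehat\phi_k\widehat\phi_k\T$. By \eqref{eq:rows},
\[
t\widehat\phi_k(\lambda_j)
=\frac{tm_{j,k}}{\mu_jw_j}\bigl\{g_j(\tO_k)+w_j(\tO_k)(\ell_j-\widehat\ell_j)\bigr\}
=g_j(\tO_k)+o_p(1).
\]
The error is uniform in $k\le n$, by \eqref{eq:atoms}, Step~1 and the boundedness of $g_j$ and $w_j$. The term $k=n$ contributes $O_p(1/t)$ to $\widehat V$. Hence
\[
\widehat V=\frac1t\sum_{k=1}^tg(O_k)g(O_k)\T+o_p(1)\pto V,
\]
where the convergence follows from the two bounds in \eqref{eq:basic} with $h=g_jg_{j'}$.

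\smallskip\noindent\textbf{Step 3: the maxima.}
For a covariance matrix $\Sigma$, let $F_\Sigma$ be the distribution function of the largest coordinate of an $N(0,\Sigma)$ vector. Put $F=F_V$. Every $V_{jj}$ is positive, so no coordinate of an $N(0,V)$ vector has an atom, and $F$ is continuous.

By \eqref{eq:clt}, $S_t:=\sqrt t\,T_{t+1}$ converges in law to $F$. P\'olya's theorem gives
\[
\sup_x|\PP(S_t\le x)-F(x)|\longrightarrow0 .
\]
If $\Sigma\to V$, then $N(0,\Sigma)\Rightarrow N(0,V)$ by characteristic functions, so the same theorem gives $\|F_\Sigma-F\|_\infty\to0$. Step~2 and the continuous mapping theorem now show that
\[
e_t:=\|F_{\widehat V}-F\|_\infty\pto0 .
\]
Since $F_{\widehat V}$ is the conditional distribution function of $\sqrt t\,T^*_{t+1}$, the last two displays prove \eqref{eq:consistency}.

\smallskip\noindent\textbf{Step 4: coverage.}
Let $c_t=\sqrt t\,q^*_{1-\delta}=\inf\{x:F_{\widehat V}(x)\ge1-\delta\}$. The event in \eqref{eq:coverage} is $\{S_t\le c_t\}$, and
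\[
\{F(S_t)+e_t<1-\delta\}\subseteq\{S_t\le c_t\}\subseteq\{F(S_t)-e_t\le1-\delta\}.
\]
The first inclusion holds because its left side forces $F_{\widehat V}(S_t)<1-\delta$. For the second, every $x<c_t$ has $F(x)-e_t\le F_{\widehat V}(x)<1-\delta$, and $F$ is continuous.

By the probability integral transform and Slutsky's lemma, both $F(S_t)+e_t$ and $F(S_t)-e_t$ converge in law to the uniform distribution on $[0,1]$. The probabilities of both outer events thus tend to $1-\delta$, which proves \eqref{eq:coverage}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
On the event in \eqref{eq:coverage}, every $\lambda_j\in\widehat\Lambda_{\rm feas}$ satisfies $\ell_j\le\widehat\ell_j+q^*_{1-\delta}\le\alpha$. The fallback always has risk at most $\alpha$. Both claims follow because the probability of this event tends to $1-\delta$.
\end{proof}

\end{document}
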